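# A Short Proof of the Equal-Exploration Bound for Fixed-Budget Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Notations · 2 Motivation · 3 Problem Statement · 4 Related Work · 5 Equal-Exploration Algorithm · 6 Bounding the Number of Pulls · 7 Analysis of the Equal-Exploration Algorithm · 8 Inter-dependence · 9 Sequential Halving for Cascading Bandits · 10 Comparison with Multi-armed Bandits · 11 Future Directions

## 1 Notations

- $L$: number of items
- $K$: length of an arm, with $1\le K<L$
- $T$: number of pulls available
- $w_1\ge\dots\ge w_L$: click probabilities
- $\Delta_{i,j}=|w_i-w_j|$
- $W=\sum_{i=1}^L w_i$ and $\mu_N=W+L/K$
- $n_i$, $\hat w_i$: observation count and empirical mean of item $i$ after all $T$ pulls
- $\eta=\min_i n_i$: number of completed rounds
- $X_{i,s}$: outcome of the $s$-th observation of item $i$
- $S_i(n)=\sum_{s\le n}X_{i,s}$ and $C(n)=\sum_{i=1}^L S_i(n)$
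- $F$: event that the reported set is not $\{1,\dots,K\}$

## 2 Motivation

In a cascading bandit, a click hides the rest of the list, so the sample sizes depend on the samples. The main result of Kalra, Patel and Peruru [1, §7.4] bounds the failure probability of equal exploration, which keeps all observation counts within one of each other. With its constants written out, the bound is

$$P(F)\le \exp\left(-\frac{2(T-\eta_0\mu_N)^2}{L\eta_0}\right)+\sum_{i\ne K}e^{-\eta_0\Delta_{i,K}^2/4}\tag{1}$$

for integers $1\le\eta_0\le T/\mu_N$. This range is implicit in [1], where $T-\eta_0\mu_N$ is the deviation in a tail inequality.

The derivation in [1] conditions on $\eta$, and its authors leave the justification of that step open. This note proves (1) without conditioning, and with the constant $1/4$ improved to $1$. The proof consists of a count of pulls, a comparison of $1/n$ with $1/(n+1)$, and two short tail estimates. It occupies Sections 5–7.

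## 3 Problem Statement

An arm is an ordered list of $K$ distinct items. The user examines it from the top and stops at the first click or at the end of the list. An examined item $i$ is clicked with probability $w_i$, independently of the past. The learner sees the outcomes of the examined items only. After $T$ pulls it reports $K$ items.

We draw all outcomes in advance, as a table of independent variables $X_{i,s}\sim\mathrm{Bernoulli}(w_i)$ with rows $1\le i\le L$ and columns $s\ge1$. Examining item $i$ reveals the next unread entry of row $i$. This gives the same process, because whether an item is examined is settled before its entry is read. In particular, $\hat w_i=S_i(n_i)/n_i$ whenever $n_i\ge1$.

## 4 Related Work

*Cascading Bandits in Fixed Budget Setting* [1] supplies the algorithm and the bound. The threshold $\eta_0$, the comparison of all items with one pivot, and the idea of charging a pull to a click or to $K$ non-clicks also come from there. Its argument is the only earlier derivation of (1) that I know.

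*Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* [2] lists items in increasing order of observation count, as we do. *Fixed Budget is No Harder Than Fixed Confidence* [3] turns fixed-confidence algorithms into fixed-budget ones, including for cascading bandits. Its guarantee concerns a different algorithm from the one in (1).

*Almost Optimal Exploration in Multi-Armed Bandits* [4] introduced Sequential Halving. *Learning with a Budget* [5] extends it to random costs that may be correlated with rewards. That analysis also separates too few samples from misranking with enough samples.

*Time-uniform Chernoff bounds via nonnegative supermartingales* [6] surveys the first-passage method, which goes back to Ville [7]. Section 7.3 is an instance of this classical argument, written out in full. Such bounds are also used for pure exploration in [8]. The table of outcomes is the standard reward-stack model [9].

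*Probability Inequalities for Sums of Bounded Random Variables* [10] provides the only two results quoted in the main proof:

- **(H1)** If $X\in[0,1]$, then $E[e^{\lambda X}]\le e^{\lambda E[X]+\lambda^2/8}$ for all real $\lambda$.
- **(H2)** If $Y$ is a sum of $m$ independent variables in $[0,1]$, then $P(Y-E[Y]\ge t)\le e^{-2t^2/m}$ for all $t\ge0$.

## 5 Equal-Exploration Algorithm

**Algorithm:**

- At each of the $T$ pulls, play the $K$ least-observed items, with the least observed first.
- Report the $K$ items with the largest empirical means, taking the mean of an unobserved item to be $0$.

Ties may be broken by any rule based on the past.

The counts always differ by at most one. Indeed, suppose they all lie in $\{c,c+1\}$ before a pull. The pull reaches an item of count $c+1$ only after examining every item of count $c$, so the property is preserved. Hence

$$\eta\le n_i\le\eta+1\quad\text{for all }i.\tag{2}$$

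This is the balance required in [1, §5], and it is all that we use about the sampling rule.

## 6 Bounding the Number of Pulls

By (2), every entry read lies in the first $\eta+1$ columns of the table. At least one entry of those columns is unread.

A pull with a click reads a $1$, so there are at most $C(\eta+1)$ such pulls. A pull without a click reads $K$ entries, so there are fewer than $(\eta+1)L/K$ of those. Therefore, on every run,

$$T<C(\eta+1)+(\eta+1)\frac LK.\tag{3}$$

## 7 Analysis of the Equal-Exploration Algorithm

Fix an integer $1\le\eta_0\le T/\mu_N$ and a pivot item $k$. The case needed for (1) is $k=K$. A *pivot pair* is one of the $L-1$ pairs $i<j$ that contain $k$.

### 7.1 Good Event

Consider two conditions on the table. Neither refers to the run of the algorithm.

- **(A)** $C(\eta_0)+\eta_0L/K\le T$.
- **(B)** $S_i(n)>S_j(n)$ for every pivot pair $i<j$ and every $n$ with $\eta_0\le n\le T$.

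Suppose both hold. Since $C(m)+mL/K$ increases with $m$, (A) and (3) give $\eta+1>\eta_0$, that is, $\eta\ge\eta_0$.

Take a pivot pair $i<j$ and put $n=\min(n_i,n_j)$, so that $\eta_0\le n\le T$. The sums in (B) are integers, so after $n$ observations each, the mean of $i$ exceeds the mean of $j$ by at least $1/n$. By (2), the two items have at most one further observation between them. It moves one mean by at most $1/(n+1)$, which is less than the lead. Thus $\hat w_i>\hat w_j$.

### 7.2 Probability that (A) Fails

The variable $C(\eta_0)$ is a sum of $L\eta_0$ independent Bernoulli variables and has mean $\eta_0W$. By (H2),

$$P(\text{(A) fails})=P\big(C(\eta_0)-\eta_0W>T-\eta_0\mu_N\big)\le\exp\left(-\frac{2(T-\eta_0\mu_N)^2}{L\eta_0}\right).\tag{4}$$

### 7.3 Probability that (B) Fails

Fix a pivot pair $i<j$. Write $\Delta=w_i-w_j\ge0$ and $D_n=S_j(n)-S_i(n)$. Applying (H1) to the two independent terms of $D_1$ gives

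$$\phi:=E[e^{2\Delta D_1}]\le e^{2\Delta w_j+\Delta^2/2}\,e^{-2\Delta w_i+\Delta^2/2}=e^{-\Delta^2}\le1.$$

Let $H_n$ be the event that $n$ is the first index from $\eta_0$ onwards with $D_n\ge0$. These events are disjoint, and $H_n$ is independent of $D_T-D_n$. Hence

$$\phi^T=E[e^{2\Delta D_T}]\ge\sum_{n=\eta_0}^TE\big[\mathbf 1_{H_n}e^{2\Delta(D_T-D_n)}\big]=\sum_{n=\eta_0}^TP(H_n)\,\phi^{T-n}\ge\phi^{T-\eta_0}\sum_{n=\eta_0}^TP(H_n).$$

Dividing by $\phi^{T-\eta_0}>0$, we obtain

$$P(\text{(B) fails for the pair }i<j)\le\phi^{\eta_0}\le e^{-\eta_0\Delta_{i,j}^2}.\tag{5}$$

### 7.4 The Failure Bound

Add (4) and the $L-1$ bounds (5). By Section 7.1, this proves the following.

**Theorem.** *Run equal exploration for $T$ pulls. For every item $k$ and every integer $1\le\eta_0\le T/\mu_N$, the probability that $\hat w_i\le\hat w_j$ for some pivot pair $i<j$ is at most*

$$\exp\left(-\frac{2(T-\eta_0\mu_N)^2}{L\eta_0}\right)+\sum_{i\ne k}e^{-\eta_0\Delta_{i,k}^2}.\tag{6}$$

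For $k=K$, if every pivot pair is strictly in the right order, the algorithm reports $\{1,\dots,K\}$. So (6) with $k=K$ bounds $P(F)$, and (1) follows. ∎

## 8 Inter-dependence

### 8.1 Why Conditioning Fails

Equation (6) of [1] asserts that

$$P(F\mid\eta)\le\sum_{i\ne K}e^{-\eta\Delta_{i,K}^2/4},$$

and §11.8 of [1] asks for a justification. The inequality is false in general.

Take $L=4$, $K=2$, $T=2n$ and $1>w_1>w_2>w_3>w_4>0$, and break ties in counts by index. The event $\eta=n$ occurs exactly when every pull reveals two entries. The arms then alternate between $(1,2)$ and $(3,4)$, so

$$\{\eta=n\}=\{S_1(n)=S_3(n)=0\}.$$

This event has positive probability and is independent of rows 2 and 4. On it, the algorithm reports $\{2,4\}$ whenever both of these items receive a click. Hence

$$P(F\mid\eta=n)\ge1-(1-w_2)^n-(1-w_4)^n.$$

As $n\to\infty$ this tends to $1$, while the asserted upper bound tends to $0$.

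### 8.2 What the Proof Avoids

Condition (B) covers all sample sizes from $\eta_0$ to $T$ at once, so it does not matter which one the data select. This removes the sum over values of $\eta$, the conditional concentration bound, and the assumption that $P(F\mid\eta=n)$ decreases in $n$.

Inequality (3) counts over the whole run. It replaces the stick-breaking estimate of the cost of a round, the case analysis for bounded differences, and McDiarmid's inequality. Pulls that straddle two rounds need no separate treatment.

## 9 Sequential Halving for Cascading Bandits

### 9.1 Algorithm

The schedule printed in [1, §9.1] removes $(L-K)/2^{p+1}$ items in phase $p\ge1$. This totals less than $(L-K)/2$, so it never reaches $K$ survivors. We therefore prove a repaired form of the halving bound, for any fixed integer schedule

$$L=L_0>L_1>\dots>L_{\mathcal P}=K$$

and any fixed phase budgets with $\sum_pT_p\le T$. Halving corresponds to $L_p=K+\lfloor(L-K)/2^p\rfloor$.

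In phase $p$:

- Reset the counts and means of the $L_{p-1}$ surviving items.
- Run equal exploration on them for $T_p$ pulls.
- Keep the $L_p$ items with the largest empirical means.

### 9.2 Analysis

Put $\mu_p=L_{p-1}/K+\sum_{i\le L_{p-1}}w_i$. Choose integers $1\le\eta_p\le T_p/\mu_p$ and pivots $k_p\in\{L_p,L_p+1\}$.

If $F$ occurs, some phase $p$ starts with $\{1,\dots,L_{p-1}\}$ and does not end with $\{1,\dots,L_p\}$. In that phase, $\hat w_i\le\hat w_j$ for some pair $i<j$ containing $k_p$. The phase uses fresh observations, so the Theorem applies given any history leading to that starting set. Summing over phases gives

$$P(F)\le\sum_{p=1}^{\mathcal P}\left[\exp\left(-\frac{2(T_p-\eta_p\mu_p)^2}{L_{p-1}\eta_p}\right)+\sum_{\substack{i\le L_{p-1}\\ i\ne k_p}}e^{-\eta_p\Delta_{i,k_p}^2}\right].$$

This has the form of [1, §9.2.2], with each phase charged for the items that enter it. The exponent constants are $2$ and $1$, where [1] has $1/2$ for both.

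## 10 Comparison with Multi-armed Bandits

Suppose $T\ge2\mu_N$ and take $\eta_0=\lfloor T/(2\mu_N)\rfloor$. Then $T/(4\mu_N)\le\eta_0\le T/(2\mu_N)$, so for equal exploration the Theorem gives

$$P(F)\le e^{-T\mu_N/L}+\sum_{i\ne K}\exp\left(-\frac{T\Delta_{i,K}^2}{4\mu_N}\right).$$

For $K=1$ the model is an ordinary multi-armed bandit, and $\mu_N=L+W\le2L$. The right side is then exactly the expression stated in [1, §10.1]. The exponents in the sum have the usual order $T\Delta_{i,1}^2/L$ for uniform sampling.

## 11 Future Directions

The count (3) allows every entry to be charged to a pull without a click, although many entries are read in pulls that end with one. A finer count may improve on $\mu_N$.

Section 9 asks each phase to keep exactly the best $L_p$ items, although only the best $K$ must survive. Combining (5) with the argument of [4] may remove the dependence on gaps between suboptimal items.
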